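# The price of replacing pure state constraints by mixed barrier constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an optimal control problem for nonlinear ODEs with mixed and first order pure state constraints, each state constraint $v\le0$ is replaced by the mixed constraint $v+\varepsilon\dot v\le0$. The reference solution is assumed to have a continuous control, to satisfy linear independence and second order sufficient conditions, and to have inactive state constraints at both endpoints. With no assumption on the structure of the contact sets, it is shown that the local optimal value increases by $O(\varepsilon^3)$ and that almost optimal controls move by $O(\varepsilon^{3/2})$ in $L^2$. Both orders are attained if and only if some boundary arc is entered with positive curvature and positive multiplier density. If all such entries are regular, which is automatic for one state constraint and no mixed constraints, the leading terms are found explicitly.

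**Keywords**

Optimal control, control-state and pure state constraints, control barrier functions, two-norm discrepancy, boundary layers.

## 1 INTRODUCTION

For problems with mixed control-state constraints, the Lagrange-Newton method is locally quadratically convergent under standard assumptions (cf. Malanowski (2004)). Pure state constraints are harder to handle. Alt, Malanowski (1995) and Malanowski (1996) treat them by a **two-norm approach** and obtain the order $5/3$.

The latter paper admits both kinds of constraints, and its pointwise independence condition involves the gradient of a state constraint $v(x)\le0$ only through the time derivative $v_xf$. This suggests trading one kind for the other, by imposing
$$v(x)+\varepsilon\,v_x(x)f(x,u)\le0.\tag{1}$$
This constraint is mixed, and it implies the original one if the initial state is feasible. We ask what the exchange costs.

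Inequality (1) is the **control barrier function** condition with gain $1/\varepsilon$ (Ames et al. (2017)). The loss of optimality of barrier-based feedbacks has been observed numerically, e.g., in Shahraki, Lessard (2026). Convergence has been studied for other regularizations of state constraints: Lavrentiev's (Meyer et al. (2006)), virtual controls (Gerdts, Hüpping (2012)), penalties (Hintermüller et al. (2014)) and interior points (Malisani (2023)). We know of no earlier rate for (1).

The solution violates (1) by $O(\varepsilon^2)$, which suggests a loss of that order. We work under assumptions of the type used in Malanowski (1996), with state constraints inactive at the endpoints, and prove that the loss is $O(\varepsilon^3)$, even for infinitely many arcs. If the entry times $r$ are regular in the sense of Section 3, the loss equals
$$\frac{\varepsilon^3}{3}\sum_r\big\langle H_{uu}(r)[\dot{\tilde u}](r),[\dot{\tilde u}](r)\big\rangle+o(\varepsilon^3).\tag{2}$$
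Here $H$ is the Hamiltonian and $[\dot{\tilde u}]$ is the jump of the derivative of the optimal control. Exits, touch points and junctions of mixed constraints contribute nothing at this order. The results concern local values and almost optimal processes. Convergence of the Lagrange-Newton method for the modified problem is not studied.

The proof needs the multiplier density to have bounded variation. For the scalar obstacle problem such regularity goes back to Brezis, Kinderlehrer (1974), and Section 2 proves the version that we need. The Lipschitz step there follows Hager (1979). The convex set in Lemma 2.1 is of the kind used by Dupuis, Ishii (1991), and its construction adapts Meshulam (1996) and Krejčí, Vladimirov (2001).

## 2 ABSTRACT COMPLEMENTARITY SYSTEMS

This section contains a regularity result and an approximation result. We write $\operatorname{Var}$ for the essential variation, $w(t\pm)$ for essential one-sided limits, $[w](t)=w(t+)-w(t-)$, and $\tau_\pm=\max(\pm\tau,0)$.

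Let $G$ be a symmetric $n\times n$ matrix with eigenvalues in $[\gamma_1,\gamma_2]$, where $\gamma_1>0$. Equip $\mathbf R^n$ with the inner product $(x,x')_G=x\cdot G^{-1}x'$ and its norm $|\cdot|_G$. Note that $(x,Ge_j)_G=x_j$.

**LEMMA 2.1** *There is a compact convex set $B\ni0$, bounded in terms of $n,\gamma_1,\gamma_2$, whose metric projection $\Pi$ satisfies $(\Pi x)_j=x_j$ whenever $|x_j|\le1$.*

*Proof.* For $S\subset\{1,\dots,n\}$ let $Q_S$ be the orthogonal projection onto $\{x\mid x_S=0\}$. Then $d_S(x)^2:=|x|_G^2-|Q_Sx|_G^2=x_S\cdot G_{SS}^{-1}x_S$. Put $M_0=0$, $M_{s+1}=M_s+(\gamma_2M_s+2)/\gamma_1$ and
$$V(x)=\max_S\big(M_{|S|}+|Q_Sx|_G^2\big),\qquad B=\{V\le M_n\}.$$
The function $V$ is convex, $V(0)=M_n$ and $V\ge|\cdot|_G^2$.

Let $S$ be maximizing at $x$. Comparison with $\emptyset$ gives $|x_S|^2\le\gamma_2M_{|S|}$. If $|x_j|\le1$ and $j\notin S$, then $d_{S\cup\{j\}}(x)^2<M_{|S|+1}-M_{|S|}$, so $S\cup\{j\}$ gives a larger value. Hence, in the slab $|x_j|\le1$, every maximizing set contains $j$, and $V$ is constant there in the direction $Ge_j$.

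Suppose $(\Pi x)_j<x_j\le1$. By convexity, a small step from $\Pi x$ along $Ge_j$ does not increase $V$. It decreases the distance to $x$, which is impossible. The case $(\Pi x)_j>x_j\ge-1$ is symmetric. □

Let $Z_1,\dots,Z_n$ be closed subsets of $[t',t'']$ containing both endpoints. Let $\mathcal V\subset L^2(t',t'';\mathbf R^n)$ be the closed subspace of functions whose $j$-th component is constant on each interval of the complement of $Z_j$. Clearly,
$$\psi\in W^{1,2},\quad\psi_j=0\text{ on }Z_j\text{ for all }j\quad\Longrightarrow\quad\dot\psi\perp\mathcal V.\tag{3}$$
For $h\in L^2$ let $\mathcal Ph$ be the unique element of $\mathcal V$ with $h+G\mathcal Ph\perp\mathcal V$. Then $\|\mathcal Ph\|_2\le\|h\|_2/\gamma_1$.

**LEMMA 2.2** *$\operatorname{Var}\mathcal Ph\le C\operatorname{Var}h$, where $C$ depends only on $n,\gamma_1,\gamma_2$.*

*Proof.* Put $\zeta=\mathcal Ph$ and $Y(t)=\int_{t'}^t(h+G\zeta)$. For $t\in Z_j$ we have $1_{[t',t]}e_j\in\mathcal V$, so $Y_j=0$ on $Z_j$.

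Take $\varphi\in C^1_c$ with $|\varphi|\le1$, take $\delta>0$, and put $\omega=\Pi(\varphi+Y/\delta)$. By Lemma 2.1, $\omega_j=\varphi_j$ on $Z_j$. Also $\omega$ vanishes at the endpoints. By (3),
$$-\int\dot\varphi\cdot\zeta=-\int\dot\omega\cdot\zeta=-\int(\dot\omega,\dot Y)_G+\int(\dot\omega,h)_G.$$
Since $\Pi$ is firmly nonexpansive,
$$(\dot\omega,\dot Y)_G\ge\delta\big(|\dot\omega|_G^2-(\dot\omega,\dot\varphi)_G\big)\ge-\delta|\dot\varphi|_G^2/4.$$
Since $\omega$ has values in $B$, the last integral is at most $C\operatorname{Var}h$. Let $\delta\to0$ and take the supremum over $\varphi$. □

On a bounded open interval, consider functions related by $\sigma(t)=\Sigma(\lambda(t),a(t))\in\mathbf R^n$. Assume:

(I.1) $\lambda$ is continuous and $a$ is Lipschitz continuous. On a product of two balls containing their values, $\Sigma$ has a Lipschitz continuous derivative, and $\Sigma_\lambda$ is symmetric with eigenvalues in $[\gamma_1,\gamma_2]$.

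(I.2) Each $\lambda_j$ is locally constant on $\{\sigma_j\ne0\}$.

**PROPOSITION 2.3** *If (I.1) and (I.2) hold, then $\lambda$ is Lipschitz continuous. If, in addition, $\dot a$ has bounded variation, then $\dot\lambda$ has locally bounded variation.*

*Proof.* By strong monotonicity of $\Sigma$ there is $K$ such that $|\lambda(t)-\lambda(t')|\le K|t-t'|$ whenever $(\lambda(t)-\lambda(t'))\cdot(\sigma(t)-\sigma(t'))=0$.

We show, by induction on $|S|$, that $\lambda$ is $K$-Lipschitz on every open interval where its components outside $S$ are constant. The case $S=\emptyset$ is trivial. The estimate holds for any two points of $Z=\{\sigma_S=0\}$. Near any other point one more component is constant, so the estimate holds on the closure of each interval of the complement of $Z$. For arbitrary $t<t'$, split $[t,t']$ at its first and last points in $Z$.

Now take $\chi\in C_c^\infty(t',t'')$, where $[t',t'']$ is a short subinterval. Put $G(t)=\Sigma_\lambda(\lambda(t),a(t))$ and $\zeta=\chi\dot\lambda$. Then
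$$\tfrac d{dt}(\chi\sigma)=G(t)\zeta+\beta,\qquad\beta=\chi\Sigma_a\dot a+\dot\chi\sigma\in BV.$$
Choose $Z_j=\{\chi\sigma_j=0\}$ and define $\mathcal P$ with the constant matrix $G(t')$. By (I.2), $\zeta\in\mathcal V$. By (3),
$$\zeta=\mathcal P\big(\beta+(G(\cdot)-G(t'))\zeta\big).$$
Give $BV$ the norm $\operatorname{Var}\zeta+(t''-t')^{-1/2}\|\zeta\|_2$, which dominates $\|\zeta\|_\infty$. Multiplication by $G(\cdot)-G(t')$ has norm at most $3\operatorname{Var}G$ in both $BV$ and $L^2$. By Lemma 2.2, on a sufficiently short interval the right-hand side is a contraction in both spaces. The two fixed points coincide, so $\zeta\in BV$. □

We turn to approximation. Define the **boundary layer profile**
$$\Phi(\tau)=2e^{-\tau-2}-\tfrac12\tau_-^2\quad(\tau\ge-2),\qquad\Phi(\tau)=0\quad(\tau<-2).$$
Thus $\frac12\tau_-^2+\Phi$ follows a parabola up to $\tau=-2$ and then decays exponentially. The function $\Phi$ is $C^1$, and
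$$\Phi+\Phi'=-(\tau+\tfrac12\tau^2)1_{[-2,0]},\qquad\|\Phi'\|_2^2=\tfrac23-4e^{-2},\qquad\int_0^\infty\Phi=2e^{-2}.\tag{4}$$

**LEMMA 2.4** *Let $w\in W^{2,\infty}(\mathbf R)$ and $\eta$ be nonnegative and compactly supported, with $\ddot w,\eta\in BV$ and $\eta w=0$. Put $\mathcal E=\{r\mid\ddot w(r-)>0,\ \eta(r+)>0\}$. For every $\delta>0$ there are Lipschitz functions $w_\varepsilon=w+\Delta_\varepsilon$ such that $w_\varepsilon+\varepsilon\dot w_\varepsilon\ge0$ and, as $\varepsilon\to0$,*
$$\|\Delta_\varepsilon\|_\infty+\|\dot\Delta_\varepsilon\|_1+\varepsilon\|\dot\Delta_\varepsilon\|_\infty=O(\varepsilon^2),\tag{5}$$
$$\limsup\varepsilon^{-3/2}\Big\|\dot\Delta_\varepsilon-\varepsilon\sum_{r\in\mathcal E}\ddot w(r-)\,\Phi'\big(\tfrac{\cdot-r}\varepsilon\big)\Big\|_2\le\delta,\tag{6}$$
$$\limsup\varepsilon^{-3}\int\eta\Delta_\varepsilon\le2e^{-2}\sum_{r\in\mathcal E}\ddot w(r-)\eta(r+)+\delta.\tag{7}$$

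*Proof.* If $\eta(r\pm)>0$, then $w$ vanishes on the corresponding side of $r$, and $\ddot w(r\pm)=0$. Hence $\mathcal E$ consists of jump points of $\ddot w$, and the series converge.

Put $E(\tau)=e^{-\tau}1_{\tau>0}$ and $k(\tau)=(e^{-\tau-1}-\tau_-)1_{\tau>-1}$. Then $\int k=\frac12$, and $k''$ is $E(\cdot+1)$ minus the unit mass at $0$. For bounded $b$, the bounded solution of $Y+Y'=b$ is $E*b$.

*Profiles.* Fix $\delta_1>0$ and $L\ge2$, and let $S$ be the finite set where $|[\ddot w]|>\delta_1$. For $r\in S$ put $a^\pm=\ddot w(r\pm)$. Let $\hat a$ and $\hat\eta$ be the step functions equal to $a^\pm$ and $\eta(r\pm)$ for $\pm\tau>0$, and put $P=\frac12\hat a\tau^2$. Let $\omega$ equal $0$ for $\tau\le L$, equal $1$ for $\tau\ge2L$, and interpolate linearly between. Define $Y_r=E*b_r$, where
$$b_r(\tau)=\begin{cases}a^-(\Phi+\Phi')(\tau)+\frac12a^-\omega(-\tau),&r\in\mathcal E,\\ \frac12a^-+\frac12(a^+-a^-)\omega(\tau),&r\notin\mathcal E.\end{cases}$$
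If $w(r)=0$, then $a^\pm\ge0$. In that case (4) and $\tau+\frac12\tau^2\ge-\frac12$ give
$$P+P'+b_r\ge0.\tag{8}$$
Put $a_r=a^-$ for $r\in\mathcal E$ and $a_r=0$ otherwise. Since $\|E*\omega'\|_2\le L^{-1/2}$, as $L\to\infty$ we have
$$\|Y_r'-a_r\Phi'\|_2\to0,\qquad\int\hat\eta Y_r\to2e^{-2}a_r\eta(r+).\tag{9}$$
For $r\notin\mathcal E$ the last integrand is identically zero. Indeed, $\eta(r-)>0$ gives $b_r=0$ on $\tau\le L$, and $\eta(r+)>0$ gives $b_r\equiv0$.

The function $\psi_r=b_r-(P(\cdot+1)-P-P')$ has compact support, and $Y_r=k*\hat a+E*\psi_r$.

*Construction.* Let $w_\varepsilon$ be the bounded solution of
$$w_\varepsilon+\varepsilon\dot w_\varepsilon=\Big(w(t+\varepsilon)+\varepsilon^2\sum_{r\in S}\psi_r\big(\tfrac{t-r}\varepsilon\big)\Big)_+.$$
By (8), taking the positive part changes the right-hand side only by $o(\varepsilon^2)$, and only within distance $O(\varepsilon)$ of $S$. Therefore
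$$\Delta_\varepsilon(t)=\varepsilon\int k\big(\tfrac{t-t'}\varepsilon\big)\ddot w(t')\,dt'+\varepsilon^2\sum_{r\in S}(E*\psi_{r,\varepsilon})\big(\tfrac{t-r}\varepsilon\big),\tag{10}$$
where $\psi_{r,\varepsilon}\to\psi_r$ uniformly, with supports in a fixed interval. The derivative of the first term is $\varepsilon\int k(\frac{t-t'}\varepsilon)\mu(dt')$, where $\mu=d\ddot w$. This proves (5).

*Estimates.* Let $\mu'$ be $\mu$ with its atoms in $S$ removed. By (10), up to $o(\varepsilon^{3/2})$ in $L^2$,
$$\dot\Delta_\varepsilon=\varepsilon\sum_{r\in S}Y_r'\big(\tfrac{\cdot-r}\varepsilon\big)+\varepsilon\int k\big(\tfrac{\cdot-t'}\varepsilon\big)\mu'(dt').$$
The last term has $L^1$ norm at most $C\varepsilon^2$, with $C$ independent of $\delta_1$. Its sup norm is at most $\varepsilon(C\delta_1+o(1))$, because the atoms of $\mu'$ are at most $\delta_1$. Together with (9), this gives (6) if we first choose $\delta_1$ small and then $L$ large.

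Finally, $\eta\ddot w=0$ almost everywhere. So, with the integrable kernel $k_1(\tau)=\int_{-\infty}^\tau k-\frac121_{\tau>0}$, the first term of (10) contributes
$$\iint k_1(\tau)\,\eta(t'+\varepsilon\tau)\,d\tau\,\mu(dt')$$
to $\varepsilon^{-3}\int\eta\Delta_\varepsilon$. The atom at $r\in S$ and the corresponding second term of (10) together contribute $\int\hat\eta Y_r$ in the limit. By dominated convergence, $\mu'$ contributes at most
$$\|k_1\|_1\int\max\{\eta(t'-),\eta(t'+)\}\,|\mu'|(dt').$$
The measure $\mu$ vanishes on the open set where both limits are positive. The points where exactly one is positive are jump points of $\eta$. Hence this integral is at most $\delta_1\operatorname{Var}\eta$, and (7) follows from (9). □

## 3 OPTIMAL CONTROL PROBLEM

Let $z=(x,u)\in Z=W^{1,\infty}(0,T;\mathbf R^n)\times L^\infty(0,T;\mathbf R^m)$, and let $I$ and $J$ be disjoint finite index sets. Consider the problem

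$$\text{(O)}\qquad\min F(z):=\int_0^Tf^0(x,u)\,dt+g(x(T))$$
subject to
$$\dot x=f(x,u),\quad\xi(x(0),x(T))=0,\quad\theta^i(x,u)\le0\ \ (i\in I),\quad v^j(x)\le0\ \ (j\in J).$$

Problem (O$_\varepsilon$) is obtained by replacing $v\le0$ with (1). Along a process we write $y=-v(x)$ and $s=-\theta(x,u)$, so that (1) reads $y+\varepsilon\dot y\ge0$. Put $c=(\theta,v_xf)$, $D=v_xf_u$, $H=f^0-p\cdot f+\kappa\cdot\theta$ and
$$\mathcal L(z)=F(z)+\int p\cdot(\dot x-f)\,dt+\pi\cdot\xi+\int\kappa\cdot\theta\,dt+\int v\cdot d\eta.$$
Derivatives without arguments are evaluated at the reference process $\tilde z$. Let $A(t)\subset I\cup J$ be the set of constraints active at $t$, and put $I^+(t)=\{i\mid\kappa_i(t)>0\}$. Assume:

(II.1) $\tilde z$ is feasible, $\tilde u$ is continuous, and $\tilde y(0)>0$, $\tilde y(T)>0$. Moreover, $\mathcal L_z(\tilde z)=0$ for a vector $\pi$, a continuous $p\in BV$, a continuous $\kappa\ge0$ with $\kappa\cdot\tilde s=0$, and nonatomic measures $\eta_j\ge0$ carried by $\{\tilde y_j=0\}$. In particular, $H_u=0$ and $dp=H_x\,dt+v_x^*\,d\eta$.

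(II.2) The data and $v_x$ have locally Lipschitz continuous second derivatives.

(II.3) For every $t$, the rows $c^i_u(t)$, $i\in A(t)$, are linearly independent.

(II.4) The active sets have neighborhoods $T_i$ in $[0,T]$, each a finite union of closed intervals, such that
$$\Psi(z)=\big(\dot x-f,\ \xi,\ (\theta^i|_{T_i})_{i\in I},\ (v^j|_{T_j})_{j\in J}\big)$$
has a surjective derivative at $\tilde z$. The range carries the $W^{1,\infty}(T_j)$ norms in the last group of components and sup norms in the others.

(II.5) For every $t$, $H_{uu}(t)$ is positive definite on $\{\omega\mid\theta^i_u(t)\omega=0,\ i\in I^+(t)\}$.

(II.6) For some $\alpha>0$, the form $\mathcal L_{zz}$ is $L^2$-coercive on the set of $d=(d_x,d_u)\in W^{1,2}\times L^2$ with $\dot d_x=f_zd$, $\xi'd_x=0$, and $\theta^i_zd=0$ on $\{\kappa_i>\alpha\}$.

**REMARK 3.1** These are the assumptions and multipliers of Malanowski (1996), with two changes. We require inactivity at the endpoints. We also assume the stable linear independence (II.4) directly, instead of a controllability condition. If $x(0)$ is fixed and $x(T)$ is free, (II.4) follows from (II.3) (cf. Bonnans, Hermant (2009)). We adjoin the state constraints directly, which does not change the second variation on solutions of the linearized equation.

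**PROPOSITION 3.2** *The measure $\eta$ has a density of bounded variation, again denoted by $\eta$. Locally in $(0,T)$, the functions $\tilde u,\kappa$ are Lipschitz continuous and $\dot{\tilde u},\dot\kappa,\ddot{\tilde y}$ have bounded variation. At every $t\in(0,T)$,*
$$H_{uu}[\dot{\tilde u}]+\theta_u^*[\dot\kappa]=D^*[\eta],\qquad[\ddot{\tilde y}]=-D[\dot{\tilde u}],\qquad\theta^i_u[\dot{\tilde u}]=0\quad(i\in I^+(t)).\tag{11}$$

*Proof.* Put $\nu(t)=\eta((t,T])$, $q=p+v_x^*\nu$, $\lambda=(\kappa,\nu)$ and $\mathcal H=f^0-q\cdot f+\lambda\cdot c$. Then $\dot q=\mathcal H_x$, $\mathcal H_u=0$ and $\mathcal H_{uu}=H_{uu}$.

Fix $t_0\in(0,T)$ and put $I^+=I^+(t_0)$, $W=A(t_0)\setminus I^+$. Near $t_0$, the components of $\lambda$ outside $A(t_0)$ are constant. By (II.3), (II.5) and the implicit function theorem, the equations $\mathcal H_u=0$, $\theta^{I^+}=0$ determine $(u,\kappa_{I^+})$ as a $C^{1,1}$ function of $\lambda_W$ and $a=(x,q)$. Hence $\sigma:=-c^W=\Sigma(\lambda_W,a)$.

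If $\omega,\omega'$ are the variations of $u$ caused by variations $\ell,\ell'$ of $\lambda_W$, then $\ell\cdot\Sigma_\lambda\ell'=\langle\mathcal H_{uu}\omega,\omega'\rangle$. By (II.3), $\omega=0$ only for $\ell=0$. So $\Sigma_\lambda$ is symmetric and positive definite, and (I.1) holds near $t_0$.

If $\sigma_i(t)\ne0$, then constraint $i$ is inactive at $t$. For a state constraint this is because $\sigma_i=\dot{\tilde y}_i$ vanishes at the zeros of $\tilde y_i\ge0$. Thus (I.2) holds.

By Proposition 2.3, $\lambda$ and $\tilde u$ are Lipschitz continuous near $t_0$. Then so is $\dot a=(f,\mathcal H_x)$, and the second part of that proposition applies. Note that $\eta=-\dot\nu$ has compact support in $(0,T)$. Differentiating $\mathcal H_u=0$, $\dot{\tilde y}=-v_xf$ and $\theta^{I^+}=0$ gives (11). □

We call $r$ an **entry time** of constraint $j$ if $\ddot{\tilde y}_j(r-)>0$ and $\eta_j(r+)>0$. Let $\mathcal E$ be the countable set of all entry times.

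An entry time $r$ is **regular** if $\kappa_i(r)>0$ for every active mixed constraint and $\eta_j(r+)>0$ for every active state constraint. This allows simultaneous entries, and entries in the interior of strictly complementary arcs of other constraints. At a regular entry time, (11) gives
$$Q(r):=\langle H_{uu}[\dot{\tilde u}],[\dot{\tilde u}]\rangle=-[\eta]\cdot[\ddot{\tilde y}]=\sum_j\ddot{\tilde y}_j(r-)\,\eta_j(r+).\tag{12}$$

For a process $z$ write $\delta z=z-\tilde z=(\delta x,\delta u)$. Put
$$N(d)^2=\|d_x\|_\infty^2+\|d_u\|_2^2,\qquad h(t,\omega)=H(\tilde x,\tilde u+\omega,p,\kappa)-H(\tilde x,\tilde u,p,\kappa).$$
If $z$ is feasible for (O), then
$$F(z)-F(\tilde z)=\mathcal L(z)-\mathcal L(\tilde z)+\int\kappa\cdot s+\int\eta\cdot y.\tag{13}$$
We may decrease $\alpha$ without affecting (II.6). By (II.5), Finsler's lemma and compactness of $[0,T]$, we may therefore assume that, for some $\Lambda_0,c_0>0$ and all $t$,
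$$M(t):=H_{uu}(t)+\Lambda_0\sum_{\kappa_i(t)>\alpha}\theta_u^{i*}\theta^i_u\ \ge\ c_0.\tag{14}$$

**LEMMA 3.3** *There are $\rho,c_1,C>0$ with the following property. If $z$ is feasible for (O), $\|\delta z\|_Z\le\rho$, $N=N(\delta z)$ and $\Omega\subset[0,T]$ is measurable, then*
$$F(z)-F(\tilde z)\ge\int_\Omega\big(h(t,\delta u)+\kappa\cdot s\big)+\int_0^T\eta\cdot y+c_1\big(\|\delta x\|_\infty^2+\|\delta u\|^2_{L^2(\Omega^c)}\big)-C(|\Omega|^{1/2}+N)N^2.$$

*Proof.* Put
$$\mathcal B(d)=\|\dot d_x-f_zd\|_1^2+|\xi'd_x|^2+\sum_i\int_{\{\kappa_i>\alpha\}}|\theta^i_zd|^2.$$
We claim that, for some $\Lambda,c_2>0$ and all $d\in W^{1,1}\times L^2$,
$$\mathcal L_{zz}(d,d)+\Lambda\mathcal B(d)\ge c_2N(d)^2.\tag{15}$$
Otherwise there are $d^n$ with $N(d^n)=1$ and $\mathcal L_{zz}(d^n,d^n)+n\mathcal B(d^n)\le1/n$. Then $\mathcal B(d^n)\to0$. Along a subsequence, $d^n_u\rightharpoonup d_u$, $d^n_x\to d_x$ uniformly, and $\mathcal B(d)=0$. By (14),
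$$0\ge\limsup\big(\mathcal L_{zz}(d^n,d^n)+\Lambda_0\mathcal B(d^n)\big)\ge\mathcal L_{zz}(d,d)+c_0\limsup\|d_u^n-d_u\|_2^2.$$
By (II.6), $d=0$ and $N(d^n)\to0$, which is a contradiction.

Now take $d=(\delta x,1_{\Omega^c}\delta u)$. Taylor expansion in $x$, and also in $u$ on $\Omega^c$, gives
$$\mathcal L(z)-\mathcal L(\tilde z)\ge\int_\Omega h+\tfrac12\mathcal L_{zz}(d,d)-C\rho N(d)^2-C(|\Omega|^{1/2}+N)N^2.$$
Feasibility gives $\|\dot d_x-f_zd\|_1\le C(|\Omega|^{1/2}N+N^2)$ and $|\xi'd_x|\le CN^2$. On $\Omega^c\cap\{\kappa_i>\alpha\}$ we have $0\le s_i\le C\rho$, so
$$|\theta^i_zd|^2\le2s_i^2+C|\delta z|^4\le C\rho(\kappa_is_i+|\delta z|^2).$$
On $\Omega$ we have $|\theta^i_zd|\le C|\delta x|$. Hence
$$\mathcal B(d)\le C\rho\Big(\int_{\Omega^c}\kappa\cdot s+N(d)^2\Big)+C(|\Omega|+N^2)N^2.$$
Combine this with (13) and (15), and take $\rho$ small. □

## 4 THE LOSS OF OPTIMALITY

Fix a sufficiently small $\rho>0$. Call $z$ **admissible** if it is feasible for (O$_\varepsilon$) and $\|\delta z\|_Z\le\rho$. Let $m_\varepsilon$ be the infimum of $F$ over admissible processes.

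An admissible process has $y(t)\ge y(0)e^{-t/\varepsilon}>0$, so it is feasible for (O). Lemma 3.3 with $\Omega=\emptyset$ gives
$$F(z)-F(\tilde z)\ge\tfrac12c_1N(\delta z)^2.\tag{16}$$

**PROPOSITION 4.1** *The number $\limsup_{\varepsilon\to0}\varepsilon^{-3}(m_\varepsilon-F(\tilde z))$ is finite. If all entry times are regular, it is at most $\frac13\sum_{r\in\mathcal E}Q(r)$.*

*Proof.* Condition (II.4) persists when the $T_i$ are shrunk. So we may assume that $T_j\subset(0,T)$ for $j\in J$, and that the rows $c^i_u(t)$, $i\in\mathcal N(t):=\{i\mid t\in T_i\}$, are independent.

For $b\in\mathbf R^J$ define $R(t)b=\omega$ by
$$H_{uu}\omega\in\operatorname{span}\{c_u^{i*}\mid i\in\mathcal N(t)\},\qquad\theta^i_u\omega=0\ \ (i\in\mathcal N(t)\cap I),\qquad D_j\omega=-b_j\ \ (j\in\mathcal N(t)\cap J).$$
By (II.5) this system is uniquely solvable. The same holds for every index set between $I^+(t)$ and $\mathcal N(t)$. The pairs formed by a time and such an index set make up a compact set. Hence $R$ has a bound that survives any further shrinking of the $T_i$.

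Let $a_j(r)=\ddot{\tilde y}_j(r-)$ if $r$ is an entry time of $j$, and $a_j(r)=0$ otherwise. Given $\delta\in(0,1)$, choose a finite $\mathcal E'\subset\mathcal E$ with $\sum_{r\notin\mathcal E'}|a(r)|\le\delta$. Shrink the $T_i$ so that $\mathcal N(t)=A(r)$ near each $r\in\mathcal E'$. Then $R$ is continuous at these points. By (11), $R(r)a(r)=-[\dot{\tilde u}](r)$ if $r$ is regular.

Apply Lemma 2.4 to $\chi\tilde y_j$ and $\eta_j$, where $\chi\in C_c^\infty(0,T)$ is nonnegative and equals $1$ near all the $T_j$, $j\in J$. Collect the resulting functions into a vector $\Delta_\varepsilon$. Put $d_u=R\dot\Delta_\varepsilon$ and solve $\dot d_x=f_xd_x+f_ud_u$, $d_x(0)=0$. By (5),
$$\|d\|_Z=O(\varepsilon),\qquad\|d_x\|_\infty+\|d_u\|_1=O(\varepsilon^2).$$

We seek $z_\varepsilon$ satisfying the state equation, the boundary conditions, and
$$s_i=\tilde s_i\ \text{ on }T_i,\qquad y_j=\tilde y_j+\Delta_{\varepsilon,j}\ \text{ on }T_j.$$
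The process $\tilde z+d$ satisfies these equations up to $O(\varepsilon^2)$ in the norms of (II.4). For the time derivative of the last equation, this follows from $D_jd_u=-\dot\Delta_{\varepsilon,j}$.

By the Lyusternik-Graves theorem (Dontchev, Rockafellar (2014)), a $C^1$ map with surjective derivative at $\tilde z$ is metrically regular there. Hence there is an exact solution $z_\varepsilon=\tilde z+d+O(\varepsilon^2)$ in $Z$. It satisfies each inequality of (O$_\varepsilon$) on the corresponding $T_i$ by construction, and elsewhere because the reference slack is bounded away from zero. So $z_\varepsilon$ is admissible for small $\varepsilon$.

Since $\kappa\cdot s=0$, (13) gives
$$F(z_\varepsilon)-F(\tilde z)=\tfrac12\int\langle H_{uu}R\dot\Delta_\varepsilon,R\dot\Delta_\varepsilon\rangle+\int\eta\cdot\Delta_\varepsilon+O(\varepsilon^4).$$
By (6) and (7), this is $O(\varepsilon^3)$. If all entry times are regular, then (6), (7) and (12) give
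$$\limsup\varepsilon^{-3}\big(F(z_\varepsilon)-F(\tilde z)\big)\le\big(\tfrac12\|\Phi'\|_2^2+2e^{-2}\big)\sum_{r\in\mathcal E}Q(r)+C\delta,$$
with $C$ independent of $\delta$. By (4), the bracket equals $\frac13$. □

For the lower bound, let $z_\varepsilon$ be admissible along a sequence $\varepsilon\to0$, with $F(z_\varepsilon)-F(\tilde z)=O(\varepsilon^3)$. By (16) and (13),
$$N(\delta z_\varepsilon)=O(\varepsilon^{3/2}),\qquad\int\kappa\cdot s_\varepsilon+\int\eta\cdot y_\varepsilon=O(\varepsilon^3).\tag{17}$$
For $r\in\mathcal E$, the functions $U_{\varepsilon,r}(\tau)=\varepsilon^{-1}\delta u_\varepsilon(r+\varepsilon\tau)$, extended by zero, are bounded in $L^2(\mathbf R)$.

**PROPOSITION 4.2** *Along a subsequence, $U_{\varepsilon,r}\rightharpoonup U_r\ne0$ for every $r\in\mathcal E$. There are numbers $\mathcal J_r^L\ge0$, increasing to $\mathcal J_r>0$ as $L\to\infty$, such that the following holds for every finite $\mathcal E'\subset\mathcal E$, with $\Omega=\bigcup_{r\in\mathcal E'}[r-L\varepsilon,r+L\varepsilon]$:*
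$$\frac{F(z_\varepsilon)-F(\tilde z)}{\varepsilon^3}\ge\sum_{r\in\mathcal E'}\Big(\mathcal J_r^L+\frac{c_0}8\|U_{\varepsilon,r}-U_r\|^2_{L^2(-L,L)}\Big)+\frac{c_1}{\varepsilon^3}\|\delta u_\varepsilon\|^2_{L^2(\Omega^c)}-o(1).\tag{18}$$
*If $r$ is regular, then*
$$\mathcal J_r\ge\tfrac13Q(r)+\tfrac12c_0\big\|U_r+\Phi'[\dot{\tilde u}](r)\big\|_2^2.\tag{19}$$

*Proof.* Subsequences are chosen diagonally. Fix $r$ and drop it from the notation.

*The limit constraints.* For $j\in J^+:=\{j\mid\eta_j(r+)>0\}$ put
$$P_j=\tfrac12\ddot{\tilde y}_j(r-)\tau_-^2,\qquad Y_{\varepsilon,j}(\tau)=\varepsilon^{-2}(y_{\varepsilon,j}-\tilde y_j)(r+\varepsilon\tau).$$
Let $\hat\eta_j=\eta_j(r\pm)$ for $\pm\tau>0$, and note that $\hat\eta_jP_j=0$. By (17),
$$Y_{\varepsilon,j}'=-D_j(r+\varepsilon\tau)U_\varepsilon+O(\varepsilon^{1/2}+\varepsilon|U_\varepsilon|^2).$$
Moreover, $Y_{\varepsilon,j}$ is nonnegative on $(0,1)$ and has a bounded integral there. Hence, along a subsequence, $Y_{\varepsilon,j}\to Y_j$ locally uniformly, and
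$$Y_j'=-D_j(r)U,\qquad P_j+Y_j\ge0,\qquad(P_j+Y_j)+(P_j+Y_j)'\ge0.\tag{20}$$
For $i\in I^+(r)$, (17) shows that $\varepsilon^{-1}s_{\varepsilon,i}(r+\varepsilon\,\cdot)\to0$ locally in $L^1$. The same expansion then gives $\theta^i_u(r)U=0$. Define
$$\mathcal J^L=\int_{-L}^L\Big(\tfrac12\langle H_{uu}(r)U,U\rangle+\sum_{j\in J^+}\hat\eta_jY_j\Big)d\tau.$$
By (14) and (20), both terms of the integrand are nonnegative.

*Proof of (18).* If $\kappa_i(r)>\alpha$ and $\rho$ is small, then $\kappa_is_i\ge\Lambda_0s_i^2$ on $|t-r|\le L\varepsilon$. The bound on $\rho$ does not depend on $r$. Consequently, on this interval,
$$h+\kappa\cdot s\ge\tfrac12\langle M(r)\delta u,\delta u\rangle-(C|\delta u|+o(1))|\delta u|^2-C|\delta x|^2.$$
We may assume $C\rho\le c_0/8$. Write $U_\varepsilon=U^1_\varepsilon+U^2_\varepsilon$, where $U^2_\varepsilon$ is the restriction to $\{|U_\varepsilon|>\varepsilon^{-1/2}\}$. This set has measure $O(\varepsilon)$, so $U^1_\varepsilon\rightharpoonup U$. We obtain
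$$\begin{aligned}\varepsilon^{-3}\int_{r-L\varepsilon}^{r+L\varepsilon}(h+\kappa\cdot s)&\ge\int_{-L}^L\Big(\tfrac12\langle M(r)U^1_\varepsilon,U^1_\varepsilon\rangle+\tfrac{c_0}4|U_\varepsilon^2|^2\Big)-o(1)\\&\ge\int_{-L}^L\Big(\tfrac12\langle H_{uu}(r)U,U\rangle+\tfrac{c_0}8|U_\varepsilon-U|^2\Big)-o(1).\end{aligned}$$
The integral of $\varepsilon^{-3}\eta\cdot y_\varepsilon$ over the same interval is at least $\int_{-L}^L\hat\eta\cdot Y-o(1)$. Lemma 3.3 now gives (18).

In particular $\mathcal J<\infty$, so each $\hat\eta_jY_j$ is integrable. If $U=0$, then each $Y_j$ is constant, hence zero. For an entering constraint this contradicts (20) on $(-2,0)$. Thus $U\ne0$ and $\mathcal J>0$.

*Proof of (19).* Let $r$ be regular, so that $J^+$ contains all active state constraints. Put
$$U^*=-\Phi'[\dot{\tilde u}],\qquad Y_j^*=\ddot{\tilde y}_j(r-)\Phi,\qquad V=U-U^*,\qquad X=Y-Y^*.$$
By (4) and (12), the pair $(U^*,Y^*)$ has energy $Q/3$. By (11), $X'=-DV$ and $\langle H_{uu}U^*,V\rangle=\Phi'[\eta]\cdot X'$. Integration by parts gives
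$$\mathcal J-\tfrac13Q=\tfrac12\int\langle H_{uu}V,V\rangle+\int(\hat\eta-[\eta]\Phi'')\cdot X.$$
Introduce the multiplier
$$\ell(\tau)=\eta(r-)+[\eta]\,(1-e^{-\tau-2})_+\ \ge0.$$
Direct calculation gives $\hat\eta-[\eta]\Phi''=\ell-\ell'$. Therefore the last integral equals $\int\ell\cdot(X+X')$. No boundary terms arise: at each end of the line either $\ell_j$ vanishes, or $X_j$ is integrable with $X_j'\in L^2$ and so tends to zero.

By (4), $(P_j+Y_j^*)+(P_j+Y_j^*)'$ is supported in $\tau\le-2$ and proportional to $\ddot{\tilde y}_j(r-)$. On that half-line $\ell_j=\eta_j(r-)$, so the product with $\ell_j$ vanishes. Hence $\ell\cdot(X+X')\ge0$ by (20). Since $\theta^i_uV=0$ for $i\in I^+(r)$, (14) gives (19). □

We can now state the main result.

**THEOREM 4.3** *Let (II.1)-(II.6) hold and let $\rho>0$ be sufficiently small.*

*(a) We have $0\le m_\varepsilon-F(\tilde z)=O(\varepsilon^3)$. All admissible $z_\varepsilon$ with $F(z_\varepsilon)\le m_\varepsilon+O(\varepsilon^3)$ satisfy*
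$$\|x_\varepsilon-\tilde x\|_{1,2}+\|u_\varepsilon-\tilde u\|_2=O(\varepsilon^{3/2}).$$

*(b) If there is no entry time, then $m_\varepsilon-F(\tilde z)=o(\varepsilon^3)$. If there is one, then for every family as in (a),*
$$\liminf\varepsilon^{-3}(m_\varepsilon-F(\tilde z))>0,\qquad\liminf\varepsilon^{-3/2}\|u_\varepsilon-\tilde u\|_2>0.$$

*(c) If all entry times are regular, in particular if there are none, then*
$$m_\varepsilon=F(\tilde z)+\frac{\varepsilon^3}3\sum_{r\in\mathcal E}Q(r)+o(\varepsilon^3).$$
*Moreover, all admissible $z_\varepsilon$ with $F(z_\varepsilon)\le m_\varepsilon+o(\varepsilon^3)$ satisfy*
$$\Big\|u_\varepsilon-\tilde u+\varepsilon\sum_{r\in\mathcal E}\Phi'\big(\tfrac{\cdot-r}\varepsilon\big)[\dot{\tilde u}](r)\Big\|_2=o(\varepsilon^{3/2}).$$

*Proof.* Part (a) follows from Proposition 4.1, (16) and the state equation. The first statement of (b) follows from Proposition 4.1. For the second, apply Proposition 4.2 to sequences along which the lower limits are attained.

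For (c), take $z_\varepsilon$ as stated and any sequence $\varepsilon\to0$, and pass to the subsequence of Proposition 4.2. By Proposition 4.1, the upper limit of the left-hand side of (18) is at most $\frac13\sum Q(r)$. Let $L\to\infty$ and let $\mathcal E'$ exhaust $\mathcal E$. By (19), we obtain the expansion of $m_\varepsilon$, together with $U_r=-\Phi'[\dot{\tilde u}](r)$ for all $r$.

The upper limits of the squared norms in (18) then tend to zero as $L$ and $\mathcal E'$ grow. The terms of the series with $r\notin\mathcal E'$ have total $L^2$ norm at most $\varepsilon^{3/2}\|\Phi'\|_2\sum_{r\notin\mathcal E'}|[\dot{\tilde u}](r)|$. The last assertion follows. □

For one state constraint and no mixed constraints, every entry time is regular, and (11) gives $[\ddot{\tilde y}]=-DH_{uu}^{-1}D^*[\eta]$. Hence:

**COROLLARY 4.4** *In this case, under the assumptions of Theorem 4.3 and for an arbitrary contact set,*
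$$\lim_{\varepsilon\to0}\frac{m_\varepsilon-F(\tilde z)}{\varepsilon^3}=\frac13\sum_{r:\ \eta(r-)=0<\eta(r+)}(DH_{uu}^{-1}D^*)(r)\,\eta(r+)^2.$$

**REMARK 4.5** At irregular entry times we obtain the order of the loss but not its constant. Inactivity at $T$ cannot simply be dropped. Minimize $\frac12\int_0^1(u+1)^2dt$ subject to $\dot x=u$, $x(0)=\frac12$, $x\ge0$. Then $\tilde u=-\frac12$ and $F(z)-F(\tilde z)=\frac12\|\delta u\|_2^2+\frac12x(1)$. Integrating $x+\varepsilon\dot x\ge0$ over $[1-\varepsilon,1]$ gives $x(1)+2\sqrt\varepsilon\,\|\delta u\|_2\ge\varepsilon/4$, so the loss is at least of order $\varepsilon$.
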